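# How Often Must EM Be Accelerated? A Sharp Lower Bound for Dynamic ECME

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dynamic ECME (DECME) algorithm of He and Liu reaches the speed of a conjugate direction method on quadratic log-likelihoods by following every EM step with an acceleration step. We ask how many of these acceleration steps can be dropped. Suppose that EM has convergence rate at most $e^{-1/\kappa}$ and is linear to accuracy $\varepsilon$ around the maximum likelihood estimate (MLE). We prove a worst-case lower bound, in high dimension, for every deterministic algorithm that uses likelihood values, subspace searches, and $N$ EM steps grouped into $K$ uninterrupted runs. Let the aim be to reduce the error by a factor $\delta$, where $\kappa\to\infty$, $\delta\to0$ and $\log(\kappa/\delta)=o\{\log(1/\varepsilon)\}$. The worst-case speed of conjugate directions can then be kept with runs of average length just below $0.567\log(1/\varepsilon)$, and this constant, $1/\log(3+2\sqrt2)$, is best possible. For much longer runs the optimal trade-off is
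$$NK\log(1/\varepsilon)\sim\frac{\pi}{8}\,\kappa\log^2(1/\delta).$$
Both limits are attained by extrapolation schemes that know $\kappa$ and $\varepsilon$.

## 1 Introduction

The EM algorithm (Dempster et al., 1977) increases the likelihood at every step without having to evaluate it. An accelerator gives up this guarantee each time it leaves the path of EM, and a stable accelerator restores it by evaluating or maximising the likelihood. Acceleration therefore has two costs, the number of EM steps and the number of departures from the EM path. This paper determines how the two can be traded against each other.

Let $L(\theta)$, $\theta\in\mathbb R^p$, be the observed log-likelihood, $\hat\theta$ the MLE, and $M$ the map defined by one EM step. In the generic DECME algorithm of He and Liu (2010), each application of $M$ is followed by a Dynamic CM-step, which maximises $L$ over a subspace built from past iterations. Their implementation DECME_v1 uses two line searches for this purpose, and they show that it is equivalent to the conjugate direction method of Jamshidian and Jennrich (1993). To save likelihood evaluations they also propose two variants with one line search. They ask how further economies, such as those of Hesterberg (2005), would perform.

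Their analysis takes $L$ to be exactly quadratic and $M$ exactly linear. Under that assumption a single Dynamic CM-step at the very end is enough, so the assumption cannot tell us how many are needed. We allow $M$ to differ from its linearisation by $\varepsilon$.

Let $N_0$ be the worst-case number of iterations of conjugate directions. In the limit described in the abstract, we show that about $1.763\,N_0/\log(1/\varepsilon)$ acceleration steps are necessary and sufficient to converge in $\{1+o(1)\}N_0$ EM steps. With a much smaller number $K$, the best possible number of EM steps is asymptotic to $(\pi/2)N_0^2/\{K\log(1/\varepsilon)\}$. The lower bound holds for deterministic algorithms in high dimension. It permits unlimited memory, adaptive run lengths, and exact maximisation over the affine hull of the whole history.

The closest earlier work concerns extrapolation from one run of a perturbed linear iteration. Scieur et al. (2016) and Barré et al. (2020) bound its error from above by the value of a Chebyshev problem with penalised or bounded coefficients. Barré et al. solve that problem when the coefficient bound is near either end of its range, and give piecewise linear upper bounds in between. That bounded coefficients restrict the growth of a polynomial near $1$ is known from Borwein and Erdélyi (1997), who obtain a Markov factor of order $n\log n$ for coefficients in $\{-1,0,1\}$. The gain from particular terminal and periodic extrapolations of gradient descent is studied in the preprint arXiv:2612.21818.

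Among lower bounds, those of Nemirovsky and Yudin (1983) count evaluations only, and those of Kuruzov et al. (2026) restrict the memory of a subspace method. We know of no earlier lower bound for arbitrary accelerators in terms of the number of acceleration steps. The main difficulty is that an accelerator may start a run arbitrarily close to an earlier one, or very far away, in order to cancel the nonlinear terms.

Section 2 gives two motivating examples. Section 3 defines the class of accelerators and states the results. Section 4 compares some explicit schemes, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Two Motivating Examples

Write $B=DM^{EM}$ for the missing information fraction and $I_{obs}$ for the observed information at $\hat\theta$. Errors are measured in the norm $\|x\|=(x'I_{obs}x)^{1/2}$. Suppose that the eigenvalues of $B$ lie in $[0,\rho]$, where $\rho=e^{-1/\kappa}$ and $\kappa\ge1$, and that the error is to be reduced by a factor $\delta$. Put
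$$D=\log(1/\delta),\qquad N_0=\tfrac12\sqrt\kappa\,D,\qquad \alpha=\operatorname{arccosh}(2/\rho-1),\qquad c_*=\log(3+2\sqrt2).$$
Then $\alpha\sim2/\sqrt\kappa$ as $\kappa\to\infty$, and $c_*\approx1.763$. In both examples $L$ is quadratic and $M$ is linear, so that EM needs about $\kappa D$ steps in the worst case.

### 2.1 One Acceleration Step at the End

Run EM for $N$ steps. The affine combinations of its iterates have errors $P(B)(\theta_0-\hat\theta)$, where $P$ ranges over the polynomials of degree at most $N$ with $P(1)=1$. Take $P(b)=T_N(2b/\rho-1)/\cosh(N\alpha)$, where $T_N$ is the Chebyshev polynomial. The relative error is at most $1/\cosh(N\alpha)$. One Dynamic CM-step along a line through this point therefore succeeds with $N\sim N_0$, which is the worst-case count of conjugate directions.

The weights of the combination grow roughly as $e^{c_*N}$. An exponentially small departure from linearity can therefore destroy it.

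### 2.2 One Acceleration Step in Every $m$ Iterations

Apply DECME_v1 to $M^m$, with $m$ small compared with $\kappa$. The rate matrix becomes $B^m$, so $\kappa$ is replaced by $\kappa/m$. The conjugate direction bound now asks for $K\sim\frac12(\kappa/m)^{1/2}D$ acceleration steps and $N=mK$ EM steps. This gives $NK\sim N_0^2$.

The first example suggests that there is no trade-off, and the second that $N$ is inversely proportional to $K$. We shall see that the second is right, apart from a factor $(2/\pi)\log(1/\varepsilon)$ that can be recovered from the first.

## 3 The Number of Acceleration Steps

### 3.1 Problems and Accelerators

A *problem* is a missing-data model, with its data, and a starting point $\theta_0\ne\hat\theta$. It belongs to the class $\mathscr C(\kappa,\varepsilon)$ if $I_{obs}$ is positive definite, the eigenvalues of $B$ lie in $[0,\rho]$, and
$$\|M(\theta)-\hat\theta-B(\theta-\hat\theta)\|\le\varepsilon\|\theta_0-\hat\theta\|\quad\text{whenever}\quad\|\theta-\hat\theta\|\le2\|\theta_0-\hat\theta\|.\tag{1}$$
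Condition (1) quantifies the usual assumption that we work close to the MLE. The *relative error* of an estimate $\tilde\theta$ is $\|\tilde\theta-\hat\theta\|/\|\theta_0-\hat\theta\|$.

An accelerator is a deterministic procedure, defined for every $p$, which may know $\kappa$ and $\varepsilon$. It keeps a list of points, initially $\{\theta_0\}$.

> **The generic $(N,K)$-accelerator.** The following moves may be made in any order.
>
> **Search:** Inspect $L$ on the whole affine hull of the list, and add points of this hull to the list. This may be done without limit.
>
> **Exploration:** Add an arbitrary point of $\mathbb R^p$ to the list. This may be done $J$ times, where $J$ is any number that does not depend on $p$.
>
> **EM step:** Apply $M$ to a point of the list and add the result. This may be done at most $N$ times.
>
> A new *run* begins at each EM step whose input is not the output of the preceding EM step. There are at most $K$ runs. The final estimate is a point of the list.

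Thus $K$ counts the acceleration steps, including the one that forms the final estimate. After $N$ iterations, successive overrelaxation and DECME_v1 to DECME_v3 are $(N,N)$-accelerators. Any version that omits the Dynamic CM-step except on $K$ iterations, the last included, is an $(N,K)$-accelerator. Aitken-type and periodic Anderson-type extrapolations are also covered. As in DECME, the full gradient of $L$ is not available.

### 3.2 The Lower Bound

**Theorem 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\kappa\ge1$ and $0<\varepsilon\le\omega\le1/2$. For every $(N,K)$-accelerator and every $p\ge4N^2+N+J$, there is a problem in $\mathscr C(\kappa,\varepsilon)$ on which the relative error is at least*
$$\frac13\exp\left\{-\frac{5N}{\kappa}-\left(\frac{8NK\log\Gamma}{\pi\kappa}\right)^{1/2}\right\},\qquad\Gamma=\frac{C_0N^{12}\kappa^6}{\omega\varepsilon}.$$
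*Its log-likelihood is infinitely differentiable and satisfies $(1-\omega)I_{obs}\preceq-\nabla^2L\preceq(1+\omega)I_{obs}$ on all of $\mathbb R^p$.*

The proof is in Appendix B. At any fixed accuracy $\delta<1/3$, the theorem limits the worst-case speed-up over EM to $O(K\log\Gamma)$. Taking $\omega=\varepsilon$ shows that this remains true when the observed information is constant to relative accuracy $\varepsilon$.

The idea is to let each EM step carry a small disturbance in a new direction. An extrapolation with large weights then magnifies the disturbances. The size of each disturbance is tied to the distance from earlier runs, which prevents cancellation between runs. We show that each run allows the effective weights to grow by a factor of at most $\Gamma$.

### 3.3 A Matching Scheme

Let $q(b)=\sum_{j=0}^mq_jb^j$ be a real polynomial with $|q|\le1$ on $[0,\rho]$ and $q(1)=\cosh a$, where $a>0$. Write $|q|_1=\sum|q_j|$. We apply the Chebyshev semi-iteration (Golub and Varga, 1961) to a weighted run of EM, starting from $\tilde\theta_0=\theta_0$.

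> **The staggered scheme: cycle $k=0,\dots,K-1$.**
>
> **Run:** Take $m$ EM steps from $\tilde\theta_k$ and form $G_k=\sum_{j=0}^mq_jM^j(\tilde\theta_k)$.
>
> **Acceleration:** Put $\tilde\theta_1=G_0/\cosh a$ and, for $k\ge1$,
> $$\tilde\theta_{k+1}=\frac{2\cosh(ka)\,G_k-\cosh\{(k-1)a\}\,\tilde\theta_{k-1}}{\cosh\{(k+1)a\}}.$$

The weights in each update sum to one, so this is a $(Km,K)$-accelerator.

**Theorem 3.2.** *If $K^2m|q|_1\varepsilon\le1/2$, then on every problem in $\mathscr C(\kappa,\varepsilon)$ the relative error of $\tilde\theta_K$ is at most*
$$1/\cosh(Ka)+K^2m|q|_1\varepsilon.$$

The proof is in Appendix C. For $K=1$ this is a bound of the type given by Barré et al. (2020, Proposition 2.2). An asymptotically optimal $q$ for long runs is constructed in Appendix D.

### 3.4 The Exact Trade-off

Let $N^*=N^*(K,\kappa,\varepsilon,\delta)$ be the least $N$ for which some $(N,K)$-accelerator has relative error at most $\delta$ on all of $\mathscr C(\kappa,\varepsilon)$, in every dimension. Put $A=\log(1/\varepsilon)$.

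**Theorem 3.3.** *Let $\kappa\to\infty$ and $\delta\to0$ with $\log(\kappa/\delta)=o(A)$, and let $K\ge1$ vary arbitrarily.*

1. *If $KA/N_0\to0$, then*
$$N^*\sim\frac\pi2\,\frac{N_0^2}{KA}=\frac\pi8\,\frac{\kappa\log^2(1/\delta)}{K\log(1/\varepsilon)}.$$
2. *If $\limsup KA/N_0<c_*$, then $\liminf N^*/N_0>1$.*
3. *If $\liminf KA/N_0>c_*$, then $N^*\sim N_0$.*

The proof is in Appendix E. Conclusions 2 and 3 show how far the equivalence theorem of He and Liu can be improved on this class. Its worst-case speed can be kept with one acceleration step in slightly fewer than $A/c_*$ EM steps, and cannot be kept with rarer ones. Conclusion 1 includes $K=1$, the case of pure post-processing of the EM sequence.

## 4 Examples of Staggered Schemes

We compare three choices of $q$ in the setting of conclusion 1, with $K$ and $m$ chosen so that $Ka\sim D$.

The choice $q(b)=2(b/\rho)^m-1$ uses only the two ends of each run. If $m=o(\kappa)$ it gives $NK\sim N_0^2$, as in Section 2.2.

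The choice $q(b)=T_d\{2(b/\rho)^s-1\}$, with $m=ds$ and $s=o(\kappa)$, uses every $s$th iterate. Here $a\sim2d(s/\kappa)^{1/2}$ and $\log|q|_1\sim c_*d$. Theorem 3.2 allows $d\sim A/c_*$, which gives $NK\sim c_*N_0^2/A$.

The polynomial of Appendix D gives $NK\sim(\pi/2)N_0^2/A$. The elementary second choice is therefore not optimal, but it needs only about 12% more EM steps than the best accelerator.

## 5 Discussion

On the class $\mathscr C(\kappa,\varepsilon)$, the frequency of the Dynamic CM-step can be reduced by a logarithmic factor at no cost in worst-case speed. Further reductions must be paid for in EM steps, however large or well chosen the subspaces are.

The results have several limits.

- The hard problem depends on the accelerator and has high dimension. Randomised accelerators are not treated.
- The hard likelihood is close to quadratic up to second derivatives, but its higher derivatives are not uniformly bounded. The optimal constants may differ under such a bound.
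- The constants are asymptotic, and we have not determined $N^*/N_0$ when $KA/N_0$ tends to a point of $(0,c_*)$.
- The matching schemes use $\kappa$ and $\varepsilon$ and need not increase the likelihood at every cycle. The lower bound applies to DECME, but we do not know whether a monotone implementation without tuning attains the same constants.

# Appendix

## A The Linearised EM Map and Three Polynomial Inequalities

Recall that $B=I-I_{com}^{-1}I_{obs}$, where $I_{com}$ is the complete-data information (Dempster et al., 1977). Since $I_{obs}B$ is symmetric, $B$ is self-adjoint for $\|\cdot\|$. Hence $\|P(B)\|\le\max_{[0,\rho]}|P|$ for every polynomial $P$.

**Lemma A.1.** *Let $P$ have degree at most $N$, with $|P|\le1$ on $[0,\rho]$ and $|P|\le e^H$ on the circle $|z|=\rho$, where $H>0$. Then:*

1. *$\log|P(1)|\le N\alpha$;*
2. *for each $\eta>0$ there is $c=c(\eta)\in(0,1)$ such that $H\le(c_*-\eta)N$ implies $\log|P(1)|\le(1-c)N\alpha$;*
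3. *$\log|P(1)|\le N/\kappa+\{8NH/(\pi\kappa)\}^{1/2}$.*

*Proof.* The maximum principle, applied inside and outside the circle, gives
$$|P(z)|\le e^H\max(1,|z|/\rho)^N.\tag{2}$$
The polynomial $S(\zeta)=\zeta^NP\{\rho(2+\zeta+\zeta^{-1})/4\}$ is bounded by $1$ on the unit circle, and hence in the unit disc. Since $S(e^{-\alpha})=e^{-N\alpha}P(1)$, we obtain the classical bound 1.

At $\zeta_0=-e^{-c_*}$ the argument of $P$ is $-\rho$. Put $\chi(\zeta)=|(\zeta-\zeta_0)/(1-\zeta_0\zeta)|$. Under the hypothesis of 2, inequality (2) gives $|S|\le e^{-\eta N/2}$ on a disc $\{\chi\le r\}$, where $r\in(0,1)$ depends only on $\eta$. By the maximum principle on the rest of the unit disc,
$$\log|S|\le-\tfrac12\eta N\min(1,\log\chi/\log r).$$
Since $\alpha$ is bounded, $-\log\chi(e^{-\alpha})$ is at least a positive absolute constant times $\alpha$. This proves 2.

For 3, put $\tau=2H/\pi$ and define, on the strip $0<\operatorname{Re}v<\pi/2$,
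$$u(v)=P\left[\rho\exp\{(\tau/N)\sin v\tan v\}\right]\exp\{-\tau(v+\tan v)\}.$$
We have $\sin v\tan v=\tan v+\tan(\pi/4-v/2)-\cos v$. In the strip, $\tan v$ and $\cos v$ have non-negative real parts and $|\tan(\pi/4-v/2)|\le1$. Thus (2) gives $|u|\le e^{H+\tau}$.

On $\operatorname{Re}v=0$ the argument of $P$ lies in $(0,\rho]$ and $v+\tan v$ is imaginary, so $|u|\le1$. On $\operatorname{Re}v=\pi/2$, $v\ne\pi/2$, the number $\sin v$ is real and $\tan v$ is imaginary, so $|u|\le e^{H-\pi\tau/2}=1$. Lindelöf's maximum principle for bounded analytic functions allows finitely many exceptional boundary points. Hence $|u|\le1$ throughout the strip.

Choose the real $v\in(0,\pi/2)$ for which $s=\sin v\tan v$ equals $N/(\tau\kappa)$. Then $\log|P(1)|\le\tau(v+\tan v)$. With $t=\tan(v/2)$ we have $s=4t^2/(1-t^4)\ge v^2$. Also $\tan^2v=s^2+\sin^2v\le s^2+s$. Therefore $v+\tan v\le s+2\sqrt s$, which gives 3. $\Box$

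## B The Hard Problem: Proof of Theorem 3.1

### B.1 The model

Put $n=4N^2$. Split the coordinates of $\mathbb R^p$ into $n$ *main* coordinates, $N$ *noise* coordinates with unit vectors $e_1,\dots,e_N$, and at least $J$ *spare* coordinates. Let $B$ be diagonal, with entries $b_j=j\rho/n$ on the main coordinates and $\rho$ elsewhere. Write $|\cdot|$ for the Euclidean norm and its operator norm.

We shall construct a smooth, compactly supported function $h$ that vanishes near $0$ and satisfies
$$|\nabla^2h|\le g:=\omega/(100N\kappa).$$
Put $f(\theta)=\frac12\theta'(I-B)\theta+h(\theta)$. Let $Y_{obs}$ have density proportional to $\exp\{-f(\theta-y)\}$ and observed value $0$. Let $Y_{mis}\sim N(\theta,B^{-1})$ be independent of it. Dropping additive constants,
$$L=-f,\qquad Q(\theta|x)=-f(\theta)-\tfrac12(\theta-x)'B(\theta-x).$$

Since $1-\rho\ge1/(2\kappa)$, we have $\hat\theta=0$, $I_{obs}=I-B$, $I_{com}=I$ and $DM^{EM}=B$, and the Hessian bounds of the theorem hold. Moreover $\|x\|\le|x|\le\sqrt{2\kappa}\,\|x\|$. The EM update $M(x)$ is the unique solution $y$ of
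$$y+\nabla h(y)=Bx.\tag{3}$$
The left side of (3) is a bijection that changes distances by a factor between $1-g$ and $1+g$.

### B.2 The starting point

Let $\mathscr P$ be the compact convex set of real polynomials of degree at most $N$ with $P(1)=1$ and $|P|\le\Gamma^K$ on $|z|=\rho$. Put
$$E=\min_{P\in\mathscr P}\max_{[0,\rho]}|P|\in(0,1].$$
Markov's inequality states that $|dP/db|\le(2N^2/\rho)\max_{[0,\rho]}|P|$ on $[0,\rho]$. It gives $\max_j|P(b_j)|\ge E/2$ for $P\in\mathscr P$. By the minimax theorem, some probability vector $w$ satisfies $\sum w_jP(b_j)^2\ge E^2/4$ for all $P\in\mathscr P$. Averaging it with the uniform vector, we obtain $w_j>0$ with
$$\sum_jw_jP(b_j)^2\ge E^2/8\qquad(P\in\mathscr P).\tag{4}$$

Let $\theta_0$ have main coordinates $\{w_j/(1-b_j)\}^{1/2}$ and all other coordinates zero, so that $\|\theta_0\|=1$. The main part of any vector $x$ equals $P_x(B)\theta_0$ for a unique polynomial $P_x$ of degree less than $n$, and $\|x\|^2\ge\sum w_jP_x(b_j)^2$.

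We shall prove that the final estimate $x$ satisfies
$$\|x\|\ge E/3.\tag{5}$$
Until Section B.5, assume that each exploration leaving the current hull enlarges it by an unused spare coordinate direction.

### B.3 The construction of $h$

We build $h=\sum_th_t$ while the accelerator runs, adding one term at each EM step. Searches are answered using the terms added so far.

Fix a smooth function $\psi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. Let $C_1\ge1$ be a sufficiently large constant depending only on $\psi$, and put
$$\gamma=\frac g{C_1N},\qquad\sigma=\frac\gamma{10n\kappa},\qquad d_*=20n\kappa,\qquad\varepsilon_1=\frac\varepsilon\omega\le1.$$
Define $\phi(d)=\min(d,\varepsilon_1)$ for $0\le d\le d_*$, and $\phi(d)=d$ for $d>d_*$.

Let $x_t$ and $y_t$ be the input and output of the $t$th EM step. During a run, call an index *old* if it belongs to an earlier run. The *old pairs* are $(0,0)$ and the pairs $(x_i,y_i)$ with $i$ old. Let $d_t$ be the distance from $x_t$ to the nearest input of an old pair, and put
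$$r_t=d_t/(10n\kappa),\qquad\nu_t=\sigma\phi(d_t)\le\gamma r_t.$$
We return the solution $y_t$ of
$$y_t+\sum_{i<t}\nabla h_i(y_t)=Bx_t+\nu_te_t,\tag{6}$$
and add the term
$$h_t(y)=-\nu_t\,(e_t'y)\,\psi_t(y),\qquad\psi_t(y)=\psi(|y-y_t|^2/r_t^2).$$
If $d_t=0$ we put $h_t=0$. The following properties are verified together, by induction on $t$.

*Size of the terms.* Differentiation gives
$$\nabla h_i(y)=-\nu_i\psi_i(y)e_i+c_i(y)(y-y_i),\qquad c_i(y)=-2\nu_ir_i^{-2}(e_i'y)\,\dot\psi(|y-y_i|^2/r_i^2),$$
where $\dot\psi$ is the derivative of $\psi$. The induction hypothesis (7) below gives $|\sum_{i<t}c_i|\le g$. Substitution in (6) then shows that $y_t$ has no component along unused spare directions or along $e_j$ for $j>t$, and that $|e_t'y_t|\le2\nu_t\le r_t$. Hence $|e_t'y|\le2r_t$ on the support of $h_t$, and
$$|\nabla h_t|\le C_1\nu_t,\qquad|\nabla^2h_t|\le g/N,\qquad|c_t|\le g/N,\qquad|\nabla c_t|\le g/(Nr_t).\tag{7}$$

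*Separation of the outputs.* Since $\nu_t\le\sigma d_t\le g|x_t|$, equation (6) gives
$$|y_t|\le\frac{\rho+g}{1-g}|x_t|\le\left(1-\frac1{3\kappa}\right)|x_t|.\tag{8}$$
An old pair $(x^\circ,y^\circ)$ satisfies (3) with $\sum_{i<t}h_i$ in place of $h$, and $x_t-x^\circ$ is orthogonal to $e_t$. Therefore, if $d_t>0$,
$$|y_t-y^\circ|\ge\frac{|B(x_t-x^\circ)|}{1+g}\ge\frac{d_t}{3n}>3\kappa r_t.\tag{9}$$
In particular $r_t<|y_t|/(3\kappa)$. By (8) and (9), the support of $h_t$ contains neither $0$, nor an old output, nor any other output of its own run.

*Consistency of the answers.* We have $\nabla h_t(y_t)=-\nu_te_t$, and all later terms vanish near $y_t$. So $(x_t,y_t)$ satisfies (3) at every later stage, and $y_t=M(x_t)$ in the final model. Also $h_t$ vanishes on the hyperplane $e_t'y=0$, which contains the hull before step $t$. Hence the answers to earlier searches remain correct.

It follows that, with $\bar c_t=\sum_{i\text{ old}}c_i(y_t)\in[-g,g]$,
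$$(1+\bar c_t)y_t=Bx_t+\nu_te_t+\sum_{i\text{ old}}\{c_i(y_t)y_i+\nu_i\psi_i(y_t)e_i\}.\tag{10}$$
By induction from (10), every point $x$ of the hull after $t$ EM steps satisfies $\deg P_x\le t$ and $P_x(1)=1$.

It remains to check (1). If $\|x\|\le2$, then $|M(x)|\le|x|<4\kappa$. If $d_i>d_*$, then (9) shows that $h_i$ is supported in $|y|>4\kappa$. All other terms have $\nu_i\le\sigma\varepsilon_1$. Therefore
$$\|M(x)-Bx\|\le|\nabla h(M(x))|\le NC_1\sigma\varepsilon_1\le\varepsilon,$$
and the problem belongs to $\mathscr C(\kappa,\varepsilon)$.

### B.4 What one run can achieve

Fix a complex number $z$ with $|z|=\rho$, and define the linear functional $\ell(x)=P_x(z)$. It vanishes on the noise and spare directions, and $\ell(Bx)=z\ell(x)$ when $\deg P_x<N$.

Consider one run. Let $V$ be the linear span of $\theta_0$, the spare directions and the old outputs. Let $\Lambda$ be the Euclidean norm of the restriction of $\ell$ to $V$. Before the first run, $\Lambda=1/|\theta_0|\le1$.

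**Claim.** *Adding the outputs of the run to $V$ multiplies $\Lambda$ by at most $\Gamma/\sqrt{2\kappa}$.*

Let $\Pi$ be the orthogonal projection on $V$, and put $\ell_0(x)=\ell(x-\Pi x)$. Then $\ell_0$ vanishes on $V$, and $|\ell(x)-\ell_0(x)|\le\Lambda|x|$. Below, $s$ and $t$ range over the current run.

*Step 1: an upper bound on $\ell_0(y_t)$.* Take an old pair with $|x_t-x^\circ|=d_t$. By (3), $|y_t-y^\circ|\le d_t$. Apply $\ell$ to the difference of the equations (3) for the two pairs. This gives
$$(1+\bar c_t)\,\ell(y_t-y^\circ)=z\,\ell(x_t-x^\circ)-\sum_{i\text{ old}}\{c_i(y_t)-c_i(y^\circ)\}\,\ell(y^\circ-y_i).$$
The $i$th term vanishes unless $|y^\circ-y_i|\le r_i+d_t$. Since $y^\circ-y_i\in V$, the bounds (7) show that its modulus is at most
$$(g/N)\min(2,d_t/r_i)\,\Lambda(r_i+d_t)\le3g\Lambda d_t/N.$$
As $x^\circ,y^\circ\in V$, we obtain
$$|\ell_0(y_t)|\le\frac\rho{1-g}|\ell_0(x_t)|+4\Lambda d_t.$$
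The first input of the run lies in $V$, each later input is the preceding output, and $(1-g)^{-N}\le2$. Hence, with $S_t=\sum_{s\le t}\rho^{t-s}d_s$,
$$|\ell_0(y_t)|\le8\Lambda S_t,\qquad\rho|\ell_0(x_t)|\le8\Lambda S_t.\tag{11}$$

*Step 2: a lower bound on the noise.* Put $u_t=(1+\bar c_t)y_t-\rho x_t$. By (10),
$$e_t'u_t=\nu_t,\qquad e_s'u_t=0\quad(s\ne t).\tag{12}$$
For $s<t$ these relations give $e_s'x_t\ge\rho^{t-s}\nu_s/2$. Old inputs are orthogonal to $e_s$, so $d_t\ge\beta\phi(d_s)$, where $\beta=\sigma\rho^{t-s}/2\le1$.

We deduce that $\phi(d_t)\ge\beta\varepsilon_1d_s/d_*$. If $\phi(d_s)=d_s$, this follows from the inequality $\phi(d)\ge\varepsilon_1d/d_*$, which holds for all $d\ge0$. Otherwise $\phi(d_s)=\varepsilon_1$ and $d_s\le d_*$, and it follows from $\phi(d_t)\ge\min(d_t,\varepsilon_1)\ge\beta\varepsilon_1$. The same bound clearly holds for $s=t$. Summing over $s$ gives
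$$S_t\le\frac{2Nd_*}{\sigma^2\varepsilon_1}\,\nu_t.\tag{13}$$

*Step 3: the enlarged span.* Each of its vectors has the form $x=v+\sum a_tu_t$ with $v\in V$. By (12), $|a_t|\nu_t=|e_t'x|\le|x|$. By (11), $|\ell_0(u_t)|\le24\Lambda S_t$. Together with (13), these give
$$|\ell(x)|\le\Lambda|x|\left(1+\frac{48N^2d_*}{\sigma^2\varepsilon_1}\right).$$
Here $d_*=80N^2\kappa$ and $\sigma=\omega/(4000C_1N^4\kappa^2)$. The factor in parentheses is thus at most an absolute constant times $N^{12}\kappa^5/(\omega\varepsilon)$. This proves the claim, for $C_0$ large enough.

Now let $x$ be the final estimate. If $\|x\|>1$, then (5) is trivial. Otherwise $|x|\le\sqrt{2\kappa}$, and the claim gives $|P_x(z)|\le\Gamma^K$ for all $|z|=\rho$. Hence $P_x\in\mathscr P$, and (4) gives (5).

### B.5 Completion of the proof

To allow arbitrary explorations, we use the resisting oracle device of Nemirovsky and Yudin (1983). Maintain an affine isometry between the accelerator's hull and the hull in the construction, initially matching the two starting points.

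When an exploration enlarges the accelerator's hull, send its new orthogonal direction to an unused spare direction. When an output $y_t$ enlarges the constructed hull, match its new orthogonal direction with any unit vector orthogonal to the accelerator's hull. One exists because the hulls have dimension at most $N+J<p$.

At the end, extend the isometry to $\mathbb R^p$ and use it to reparametrise the model. This preserves the class, the Hessian bounds and the relative error. Being deterministic, the accelerator makes the same moves on the resulting problem. Thus (5) holds in general.

Finally, apply part 3 of Lemma A.1 to $P/E$, where $P$ attains $E$. With $X=\log(1/E)$, $\mu=N/\kappa$ and $c=8/\pi$, it gives
$$X\le\mu+\{c\mu(K\log\Gamma+X)\}^{1/2}.$$
Solving this quadratic inequality for $X-\mu$ yields
$$X\le\{1+c/2+(c^2/4+c)^{1/2}\}\mu+(c\mu K\log\Gamma)^{1/2}.$$
The coefficient of $\mu$ is less than $5$, and the theorem follows from (5). $\Box$

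## C The Staggered Scheme: Proof of Theorem 3.2

The scheme is affine equivariant, so take $\hat\theta=0$ and $\|\theta_0\|=1$. Put $\zeta=m|q|_1\varepsilon$. We show by induction that $\|\tilde\theta_k\|\le1/\cosh(ka)+k^2\zeta$ for $k\le K$. This bound is at most $3/2$.

Suppose it holds for all indices $j<k$. Since $m\varepsilon\le1/2$, repeated use of (1) gives $\|M^i(\tilde\theta_j)-B^i\tilde\theta_j\|\le i\varepsilon$ for $i\le m$, with all iterates in the ball of radius $2$. Hence $G_j=W\tilde\theta_j+R_j$, where $W=q(B)$ and $\|R_j\|\le\zeta$.

The vectors $z_j=\cosh(ja)\tilde\theta_j$ satisfy $z_1=Wz_0+R_0$ and $z_{j+1}=2Wz_j-z_{j-1}+2\cosh(ja)R_j$. In terms of the Chebyshev polynomials $U_i$ of the second kind,
$$z_k=T_k(W)z_0+U_{k-1}(W)R_0+2\sum_{j=1}^{k-1}\cosh(ja)\,U_{k-1-j}(W)R_j.$$
As $W$ is self-adjoint with norm at most $1$, we have $\|T_k(W)\|\le1$ and $\|U_i(W)\|\le i+1$. Therefore $\|z_k\|\le1+k^2\zeta\cosh(ka)$. $\Box$

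## D The Optimal Weights for a Long Run

**Lemma D.1.** *Suppose that $\kappa\to\infty$, $\log\kappa=o(H)$, $H=o(m)$ and $m=o(\kappa H)$. Then there are real polynomials $q$ of degree at most $m$ with $|q|\le1$ on $[0,\rho]$, $|q|_1\le e^H$ and*
$$\operatorname{arccosh}q(1)\ge\{1-o(1)\}\{8mH/(\pi\kappa)\}^{1/2}.$$

*Proof.* Fix $\eta\in(0,1/4)$ and put $Y=2/\eta^2$. Constants $C$ depend only on $\eta$, and inequalities are asserted far enough along the sequence.

*Step 1: a Laplace transform that imitates a cosine.* Let $k$ be a smooth probability density supported in $[1-\eta,1]$, and put
$$\Phi(y)=\int\cos(2\sqrt{uy})\,k(u)\,du,\qquad W(w)=w^{-1/2}\int\sqrt{\pi u}\,e^{uw}k(u)\,du.$$
Integration by parts gives $|W(w)|\le Ce^{\operatorname{Re}w}|w|^{-3}$ for $\operatorname{Re}w\ge1$. For real $y$, the Laplace transform of $(\pi u)^{-1/2}\cos(2\sqrt{uy})$ is $w^{-1/2}e^{-y/w}$. By Fubini's theorem and Fourier inversion,
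$$\Phi(y)=\frac1{2\pi i}\int_{\operatorname{Re}w=1}W(w)e^{-y/w}\,dw.$$

For $\tau\ge1$, let $F(y)$ be the same integral with $1/w$ in the exponent replaced by $s(w)=1/\{\tau\sin(w/\tau)\}$. On the strip $1\le\operatorname{Re}w\le\pi\tau/2$ we have $\operatorname{Re}s\ge0$, $|s|\le\pi/2$ and $|s(w)-1/w|\le C|w|/\tau^2$. Hence, for some $C_2=C_2(\eta)$,
$$|F(y)-\Phi(y)|\le C_2|y|/\tau^2\qquad(y\ge-Y).$$

Move the contour to $w=\tau(\pi/2+iv)$, $v\in\mathbb R$, where $s(w)=1/(\tau\cosh v)$ is real. Since $W(\bar w)=\overline{W(w)}$, this exhibits $F$ as the Laplace transform of a real signed measure on $[0,1/\tau]$, with total variation at most $Ce^{\pi\tau/2}$.

Put $F_1(y)=e^{-C_2y/\tau^2}F(y)$. Then $|F_1(y)|\le1$ for $y\ge0$. Also $\Phi(-y)\ge\cosh\{2\sqrt{(1-\eta)y}\}$ for $y\ge0$, and the derivative of $\cosh(2\sqrt y)$ is at least $2$. So, for large $\tau$,
$$F_1(-y)\ge\cosh\{2\sqrt{(1-2\eta)y}\}\qquad(0\le y\le Y).\tag{14}$$

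*Step 2: scaling.* Put
$$\tau_0=2(1-\eta)H/\pi,\quad m_0=(1-2\eta)m,\quad y_0=\tau_0m_0/\kappa,\quad j=\lceil(y_0/Y)^{1/2}\rceil,\quad\tau=\tau_0/j.$$
Since $y_0=o(H^2)$, we have $j=o(H)$ and $\tau\to\infty$. For $\beta>0$ define
$$\Psi(\beta)=F_1\{-(\tau m_0/j)\log\beta\}^j=\int\beta^t\,d\mu(t).$$
Here $\mu$ is a real signed measure on $[0,\{1+o(1)\}m_0]$. Its total variation is at most $C^je^{\pi\tau_0/2}=e^{\{1-\eta+o(1)\}H}$, and $|\Psi|\le1$ on $(0,1]$.

Let $a_0=2\{(1-2\eta)y_0\}^{1/2}$. By (14), $\Psi(e^{1/\kappa})\ge\cosh(a_0/j)^j$. If $j\ge2$, then $a_0/j\ge1/\eta$, so $\cosh(a_0/j)\ge e^{(1-\eta)a_0/j}$. For every $j\ge1$ we therefore have
$$\Psi(e^{1/\kappa})\ge\cosh\{(1-\eta)a_0\}.$$

*Step 3: integer powers.* Let $d=\lfloor\eta H\rfloor$ and $n_0=\lfloor\eta m\rfloor$. In the integral for $\beta^{n_0}\Psi(\beta)$, write $t=\lfloor t\rfloor+u$ and replace $\beta^u$ by $\sum_{i\le d}\binom ui(\beta-1)^i$. The result is a polynomial $q_0(\beta)$ of degree at most $m$.

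Since $\sum_{i\ge1}|\binom ui|\le1$ for $0\le u<1$, we have $|q_0|_1\le2^{d+1}e^{\{1-\eta+o(1)\}H}$. For the same reason, $|q_0(\beta)-\beta^{n_0}\Psi(\beta)|$ is at most
$$e^H\{(d+1)/n_0\}^{d+1}\ \text{ on }(0,1],\qquad e^{H+m/\kappa}(2/\kappa)^{d+1}\ \text{ at }\beta=e^{1/\kappa}.$$
Both bounds are eventually below $e^{-H}$.

Put $q(b)=q_0(b/\rho)/(1+e^{-H})$. Then $|q|\le1$ on $[0,\rho]$, and $|q|_1\le e^{m/\kappa}|q_0|_1\le e^H$ because $\log2<1$. Finally,
$$q(1)\ge(1-2e^{-H})\cosh\{(1-\eta)a_0\}\ge\cosh\{(1-2\eta)a_0\}.$$
For the last inequality, the ratio of the two hyperbolic cosines is at least $1+\eta^2a_0^2/2$, while $a_0^2\ge1/\kappa$ and $e^{-H}=o(1/\kappa)$.

Since $a_0^2=(1-\eta)(1-2\eta)^2\,8mH/(\pi\kappa)$, the lemma follows on letting $\eta\to0$ slowly. $\Box$

## E The Exact Trade-off: Proof of Theorem 3.3

In the lower bounds take $\omega=1/2$. All values of $N$ used below have $\log N=O(\log\kappa+\log D)=o(A)$, so $\log\Gamma\sim A$.

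*Conclusion 1.* Put $\bar N=\pi\kappa D^2/(8KA)$ and fix $\eta\in(0,1)$. For $N=\lfloor(1-\eta)\bar N\rfloor$ we have $N/\kappa=o(D)$. Theorem 3.1 then gives a relative error of at least $\frac13\exp[-\{\sqrt{1-\eta}+o(1)\}D]$, which eventually exceeds $\delta$.

For the converse, take $m=\lceil(1+\eta)\bar N/K\rceil$ and $H=A-\log(2K^2m/\delta)\sim A$. Then $m/A\ge(N_0/KA)^2\to\infty$, and $m=o(\kappa A)$ because $D=o(A)$. Lemma D.1 supplies $q$ with
$$K^2m|q|_1\varepsilon\le\delta/2,\qquad Ka\ge\{\sqrt{1+\eta}-o(1)\}D\ge\log(4/\delta).$$
By Theorem 3.2, $N^*\le Km\sim(1+\eta)\bar N$.

*Conclusion 2.* Choose $\eta>0$ with $\limsup KA/N_0<c_*-\eta$. Let $c=c(\eta)$ be as in Lemma A.1, and put $N=\lfloor(1+c)N_0\rfloor$. Apply that lemma to $P/E$, where $P$ attains the minimum $E$ of Section B.2.

Part 1 gives $\log(1/E)\le N\alpha=o(N)$. Hence $H=K\log\Gamma+\log(1/E)\le(c_*-\eta)N$ eventually. Part 2 now gives $\log(1/E)\le\{1-c^2+o(1)\}D$. By (5), every $(N,K)$-accelerator has relative error greater than $\delta$ on some problem.

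*Conclusion 3.* Part 1 of Lemma A.1 and (5) give $N^*\ge\{1-o(1)\}N_0$.

For the converse, choose $\eta>0$ with $\liminf KA/N_0>(1+\eta)c_*$, and put
$$N_1=\left\lceil\frac{\log(4/\delta)}\alpha\right\rceil,\quad m_1=\left\lfloor\frac A{(1+\eta)c_*}\right\rfloor,\quad K_1=\left\lceil\frac{N_1}{m_1}\right\rceil,\quad m=\left\lceil\frac{N_1}{K_1}\right\rceil.$$
Then eventually $K_1\le K$ and $m\le m_1$, and $N_1\le K_1m\le N_1+K_1\sim N_0$.

Take $q(b)=T_m(2b/\rho-1)$, so that $a=m\alpha$. Its zeros are positive, so its coefficients alternate in sign and
$$|q|_1=T_m(1+2/\rho)\le e^{\{c_*+o(1)\}m_1},$$
as in Barré et al. (2020, Remark 3.10). Therefore $K_1^2m|q|_1\varepsilon\le\exp\{-\eta A/(1+\eta)+o(A)\}\le\delta/2$. Also $1/\cosh(K_1a)\le\delta/2$. Theorem 3.2, with $K_1$ cycles, completes the proof. $\Box$
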